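\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{A Short Self-Contained Proof that Probabilistic Serial for Goods Is a Lottery over EF1 Allocations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $n$ agents have non-negative additive utilities over $m$ items, and let $c=\lceil m/n\rceil$. Aziz (2020) showed that the outcome of the probabilistic serial rule is a lottery over at most $(cn)^2$ allocations that are envy-free up to one item (EF1), and that the lottery can be computed in $O((cn)^4)$ operations. We prove this theorem, with both bounds, without invoking any other result. We keep Aziz's division of time into rounds, and replace the appeal to Birkhoff's theorem and to a matching algorithm by one loop that trades items along cycles. One inequality shows that the loop can always continue, and one count gives both bounds. A closer count improves the bounds to $cn^2$ and $O(c^2n^4)$. We also show that the theorem implies Birkhoff's theorem for rational matrices, so the step that earlier proofs cite is an essential part of the problem.
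\end{abstract}

\maketitle

\section{Introduction}

A lottery over allocations is judged twice, once before the draw and once after it. Can it be fair on both occasions, and how much mathematics does it take to see this? This paper is about the second question.

Take two agents and four equally valuable items. Handing everything to the winner of a coin toss causes no envy in expectation, but a great deal afterwards. Splitting the items into two pairs and tossing for the pairs gives the same probabilities and no envy at all. With general preferences some ex-post envy is unavoidable, and the usual goal is envy-freeness up to one item (EF1).

Freeman, Shah, and Vaish~\cite{FSV} proved that ex-ante envy-freeness and ex-post EF1 are compatible for non-negative additive utilities. Aziz~\cite[Theorem~1]{Aziz} showed that the ex-ante allocation can be taken to be that of the probabilistic serial (PS) rule~\cite{BM}. The two papers were later merged~\cite{AFSV}. Aziz cuts the execution of PS into rounds of unit length, obtains a bistochastic matrix, and decomposes it by Birkhoff's theorem~\cite{Birk}. He then shows that each term arises from a recursively balanced picking sequence. This last step can be bypassed by comparing consecutive rounds, as in~\cite[Lemma~2]{FSV}, which gives the simplest earlier proof known to us.

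Later accounts also rest on Birkhoff's theorem~\cite{FMNP,KPVVY}. The extension to entitlements in~\cite{HSV} uses the more general bihierarchy theorem~\cite{BCKM}. Panchapakesan and Vaish~\cite{PV} derive an envy-free lottery over EF1 allocations from linear programming duality and a theorem on subsidies, but they obtain neither the PS outcome nor an efficient algorithm.

Most of the work in the earlier proof lies in the decomposition that it cites. Written out, that step has four parts:
\begin{enumerate}
\item the support of every remaining matrix satisfies Hall's condition;
\item under that condition, a partial matching can be completed along augmenting paths;
\item only $(cn)^2$ perfect matchings are subtracted, where $c=\lceil m/n\rceil$ for $n$ agents and $m$ items;
\item if each matching is reused in finding the next, the total number of augmentations is $O((cn)^2)$~\cite{GS,GKK}.\footnote{The proof in~\cite{Aziz} spends $O((cn)^{2.5})$ operations on each of up to $(cn)^2$ matchings, which as written gives $O((cn)^{4.5})$. Reusing the matchings gives the bound stated there.}
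\end{enumerate}

Our proof keeps every item assigned at all times. It starts from an arbitrary assignment and allows steps of probability zero. There is then no first matching to find, no partial matching to complete, and no inner loop. Parts 1 and 2 become a single inequality. Parts 3 and 4 become the observation that no pair is selected twice. This proves Aziz's theorem in full (Theorem~\ref{th:main}), with breadth-first search as the only graph algorithm.

The simplification lies in the decomposition, and the rest is inherited. The dummy items and the rounds are from~\cite{Aziz}, and the comparison of consecutive rounds is from~\cite{FSV}. Repairing a matching rather than recomputing it is an idea found in Gonzalez and Sahni~\cite{GS} and in Goel, Kapralov, and Khanna~\cite{GKK}. Our loop is a pared-down form of their method, phrased with the trading cycles of Shapley and Scarf~\cite{SS}. A reader who takes a quartic-time Birkhoff decomposition as given will find no saving here. Theorem~\ref{th:converse} is our reason for counting that step as part of the proof: Birkhoff's theorem for rational matrices follows in a few lines from Aziz's theorem.

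\section{Preliminaries}

There is a set $N$ of $n\geq1$ agents and a set $O$ of $m\geq1$ items. Agent $i$ has an additive utility function $u_i$ with $u_i(o)\geq0$ for every item $o$. We write $o\succsim_i o'$ when $u_i(o)\geq u_i(o')$. Throughout,
\[
c=\lceil m/n\rceil \qquad\text{and}\qquad M=cn.
\]
A \emph{deterministic allocation} partitions $O$ into bundles $A_1,\dots,A_n$, which may be empty. A \emph{random allocation} is a non-negative $n\times m$ matrix $p$ whose columns sum to one. A lottery over deterministic allocations \emph{implements} $p$ if $\Pr[o\in A_i]=p_{i,o}$ for all $i$ and $o$. A non-negative square matrix is \emph{bistochastic} if all its rows and columns sum to one. Running times count arithmetic operations and comparisons.

\paragraph{Fairness Properties}
A deterministic allocation is \emph{EF1} if, for all agents $i$ and $j$, deleting at most one item from $A_j$ leaves a set $B$ with $u_i(A_i)\geq u_i(B)$. It is \emph{SD-EF1} if $B$ can be chosen so that there is an injection $f:B\to A_i$ with $f(o)\succsim_i o$ for all $o\in B$. This says that $A_i$ stochastically dominates $B$ for agent $i$. Since utilities are non-negative, SD-EF1 implies EF1.

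\section{The Pay-and-Trade Algorithm}

We first recall the rule to be implemented, and then give the algorithm and its analysis.

\paragraph{Probabilistic Serial (PS) Rule}
Ties in preferences are broken by a fixed order of the items, and each item is treated as one divisible unit. At every moment, each agent eats at unit speed her favourite item among those not yet exhausted. The \emph{PS outcome} is the random allocation that records how much of each item each agent has eaten when nothing is left~\cite{BM,Koj}.

\medskip
As in~\cite{Aziz}, agent $i$ has a \emph{representative} $(i,t)$ for each round $t=1,\dots,c$. We regard what she eats in that round as the representative's \emph{credit} for the various items. Each representative holds one item. All of them pay for their items at the same rate until one has no credit left for its item, and that one then trades the item away.

\begin{algorithm}[ht]
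\caption{Pay-and-Trade}
\label{alg}
\begin{algorithmic}[1]
\STATE Add $M-m$ dummy items, which all agents rank strictly below the items of $O$. Run PS, which lasts until time $c$.
\STATE For each representative $y=(i,t)$ and each item $o$, let $q(y,o)$ be the amount of $o$ that $i$ eats during $[t-1,t)$.
\STATE Let $\sigma$ be any bijection from the $M$ representatives to the $M$ items.
\LOOP
\STATE \textbf{Pay.} Select $x$ minimizing $q(x,\sigma(x))$, and let $\lambda\geq0$ be the minimum. Subtract $\lambda$ from $q(y,\sigma(y))$ for every $y$.
\STATE If $\lambda>0$, add to the lottery, with weight $\lambda$, the allocation given by $A_i=O\cap\{\sigma(i,1),\dots,\sigma(i,c)\}$.
\STATE If $q=0$, return the lottery.
\STATE \textbf{Trade.} Draw an arc $y\to z$ whenever $q(y,\sigma(z))>0$. Find a directed cycle through $x$, and update $\sigma$ by giving each representative on the cycle the item of its successor.
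\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Aziz~\cite{Aziz}]\label{th:main}
For non-negative additive utilities, a lottery that implements the PS outcome and has at most $(cn)^2$ deterministic allocations, each SD-EF1 and hence EF1, can be computed in $O((cn)^4)$ operations.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg}. The matrix $q$ is bistochastic at the start. A payment keeps it non-negative and lowers every row and column sum by $\lambda$. So all rows and columns always have a common sum $s$.

\emph{The cycle exists.} At a trade we have $s>0$. Let $R$ be the set of representatives reachable from $x$ along one or more arcs. The members of $R\cup\{x\}$ have all their credit on the items of $\sigma(R)$, so
\[
s\,|R\cup\{x\}|\;\leq\; s\,|R|.
\]
Hence $x\in R$, which means that $x$ lies on a cycle.

\emph{No pair $(x,\sigma(x))$ is selected twice.} After the payment, $x$ has no credit for $\sigma(x)$. Credits never increase, and a trade gives its participants only items for which they have credit. So, unless the algorithm stops, $x$ gives up that item and never gets it back. There are therefore at most $M^2$ passes through the loop. Each adds at most one allocation and takes $O(M^2)$ operations, the cycle being found by breadth-first search. Lines 1--3 take $O(nM^2)$ operations, because the simulation has at most $M+c$ events (an item runs out or a round ends), each handled in $O(nM)$ operations.

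\emph{The lottery implements PS.} At the end all credit has been spent. So the weights sum to one, and $y$ holds $o$ with probability equal to the initial $q(y,o)$. Summing over the representatives of $i$ gives the amount of $o$ that $i$ ate. The dummies do not affect this amount for $o\in O$, since they are untouched until $O$ is exhausted.

\emph{Each allocation is SD-EF1.} If $\lambda>0$, every representative had credit for the item it holds. Fix agents $i,j$ and a round $t<c$. Agent $i$ was eating $\sigma(i,t)$ at some moment before time $t$. At that moment $\sigma(j,t+1)$ was still available, because $j$ ate part of it after time $t$. Thus
\[
\sigma(i,t)\succsim_i\sigma(j,t+1),
\]
and the left item is in $O$ whenever the right one is. The map $\sigma(j,t+1)\mapsto\sigma(i,t)$ gives the required injection from $A_j\setminus\{\sigma(j,1)\}$ into $A_i$.
\end{proof}

This completes the proof of the main theorem.\footnote{The numbers involved have polynomial length. Each exhaustion of an item multiplies their common denominator by at most $n$, and the loop only subtracts and compares.} Nothing in the rest of the paper is needed for it.

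\begin{remark}[Sharper bounds]
Algorithm~\ref{alg} outputs at most $cn^2$ allocations and can be run in $O(c^2n^4)$ operations. Let $E$ be the number of initially positive credits. During PS, an agent changes round $c-1$ times and changes item at most $M-1$ times, so $E\leq n(M+c-1)=nM+M-n$. Each pass with $\lambda>0$ exhausts a positive credit, and the last one exhausts $M$ of them. Hence there are at most $E-M+1\leq nM$ allocations. Every selected pair either belongs to the initial bijection or had positive credit initially, so there are at most $E+M$ passes. If the positive credits are stored as lists, a pass takes $O(E)$ operations. The total is $O(n^2M^2)$.
\end{remark}

\begin{remark}[The PS-Lottery algorithm]
Lines 3--9 are a valid implementation of the decomposition step of Algorithm~1 in~\cite{Aziz}, which asks for at most $M^2-2M+2$ permutation matrices. Each permutation matrix that we use has a one at its selected pair, where all later ones have a zero, so they are linearly independent. They lie in the space of matrices whose rows and columns have a common sum, and this space has dimension $(M-1)^2+1$.

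The picking sequences of~\cite{Aziz} (see also~\cite[Appendix~F]{KPVVY}) can be recovered as well. For an output $\sigma$, choose for each $(i,t)$ a moment of round $t$ at which $i$ eats $\sigma(i,t)$, and sort the representatives by these moments. Each prefers its own item to those of all later representatives, which were still available at its moment. Picking in this order therefore produces $\sigma$, with one turn per agent in each round.
\end{remark}

\begin{example}
We use the profile of~\cite[Example~2]{Aziz}. Agent $1$ ranks four items in the order $o_1,o_2,o_3,o_4$, and agent $2$ in the order $o_1,o_3,o_2,o_4$. One run of the algorithm is as follows.
\begin{center}
\begin{tabular}{l|cccc|c}
 & $(1,1)$ & $(2,1)$ & $(1,2)$ & $(2,2)$ & $\lambda$\\
\hline
credit $1/2$ for each of & $o_1,o_2$ & $o_1,o_3$ & $o_2,o_4$ & $o_3,o_4$ & \\
\hline
held in pass 1 & $o_1$ & $o_2$ & $o_3$ & $o_4$ & $0$\\
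held in pass 2 & $o_1$ & $o_3$ & $o_2$ & $o_4$ & $1/2$\\
held in pass 3 & $o_2$ & $o_1$ & $o_4$ & $o_3$ & $1/2$
\end{tabular}
\end{center}
In pass 1, representative $(2,1)$ has no credit for its item and swaps with $(1,2)$. In pass 2, all four representatives trade along one cycle. The result is a fair coin toss between $(\{o_1,o_2\},\{o_3,o_4\})$ and $(\{o_2,o_4\},\{o_1,o_3\})$.
\end{example}

\section{Ties and Efficiency}

Breaking ties in advance can lose efficiency. The proof above does not depend on how ties are resolved. Call an eating schedule for the $M$ items \emph{greedy} if, throughout $[0,c)$, every agent eats at unit speed one of her most preferred unexhausted items. Dummies are still ranked strictly last.

\begin{theorem}\label{th:ties}
Suppose that utilities are non-negative and additive, and that the credits $q$ of a greedy schedule are given. In $O((cn)^4)$ operations, lines 3--9 of Algorithm~\ref{alg} compute a lottery over at most $(cn)^2$ SD-EF1 allocations that implements the outcome of the schedule on $O$.
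\end{theorem}

\begin{proof}
The analysis of these lines in Theorem~\ref{th:main} uses only that $q$ is bistochastic and that no agent eats an item while one she strictly prefers is available. Both hold for a greedy schedule.
\end{proof}

The extended PS rule of Katta and Sethuraman~\cite{KS}, in the multi-item form used in~\cite{Aziz}, coordinates the agents' choices among their most preferred items, and so follows a greedy schedule. Theorem~\ref{th:ties} thus also supplies the lottery of~\cite[Theorem~2]{Aziz}. We do not reprove the running time of that rule or the SD-efficiency of its outcome.

\section{A Converse}

Birkhoff's theorem says that every bistochastic matrix is a convex combination of permutation matrices. One might hope that PS outcomes are special enough to be implemented without proving anything so general. We show that the existence statement in Theorem~\ref{th:main} already implies the rational case, even when restricted to $m=n$.

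\begin{theorem}\label{th:converse}
For every rational bistochastic matrix $Q$, there is an instance with $m=n$ and positive utilities in which every lottery over EF1 allocations that implements the PS outcome induces a random permutation $\pi$ with $\Pr[\pi(a)=b]=Q_{a,b}$ for all $a$ and $b$.
\end{theorem}

\begin{proof}
Let $Q$ be $k\times k$, and choose an integer $L\geq2$ for which $LQ$ is integral. Create an item $g_b$ for each column $b$, a set $H_a$ of $L-1$ items for each row $a$, and $LQ_{a,b}$ agents of type $(a,b)$. This makes $kL$ items and $kL$ agents. An agent of type $(a,b)$ has distinct positive utilities that rank $g_b$ first, the items of $H_a$ next, and all other items last.

Under PS, exactly $L$ agents begin with each $g_b$, so all these items run out at time $1/L$. The $L$ agents of row $a$ then eat $H_a$, which lasts until time $1$. So an agent of type $(a,b)$ receives $g_b$ with probability $1/L$, and never receives an item outside $\{g_b\}\cup H_a$.

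An EF1 allocation gives each agent exactly one item, since otherwise one agent has none and another has at least two. In each allocation of the lottery, therefore, $L-1$ agents of row $a$ take the items of $H_a$, and the remaining one takes an item $g_{\pi(a)}$. Different rows take different items, so $\pi$ is a permutation. Finally, $\pi(a)=b$ exactly when $g_b$ goes to an agent of type $(a,b)$, which has probability $LQ_{a,b}\cdot(1/L)=Q_{a,b}$.
\end{proof}

The instance grows with the denominator $L$, so this is a logical implication and not a lower bound on running time.

\section{Conclusion}

For non-negative additive utilities, three observations suffice to implement PS by EF1 allocations within Aziz's bounds. A representative without credit for its item lies on a trading cycle. It never regains the item that it trades away. An agent weakly prefers what she eats in one round to what anyone eats in the next. The first two observations do all the work of the decomposition, and Theorem~\ref{th:converse} shows that any proof of the theorem also establishes such a decomposition for every rational bistochastic matrix.

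\end{document}
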